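\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{\bf From internal to pointwise control of the beam equation
at a strategic point: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Abdelli and Ben Aissa
on the Bernoulli--Euler beam with one hinged and one sliding end. Let
$T\ge 2$, let $\xi$ be a strategic point, and let the initial state lie in
the dual $F'$ of the pointwise observation space. Then the HUM controls
on $(\xi,\xi+\frac1n)$ tend to a pointwise control at $\xi$, and the
controlled solutions converge. Our proof works for $T\ge 4/\pi$. It also
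replaces weak* convergence of the solutions by convergence in energy, and
shows that the limit control has minimal norm.
\end{abstract}

{\small
\noindent{\bf Keywords}: Beam equation, Pointwise control, Internal
control, Moment problem.\\
{\bf AMS Subject Classifications}: 93B05, 93B07, 74K10.\par}

\section{Introduction}

This note concerns the exact control of a beam by a force whose support
shrinks to a point. The displacement $\psi$ satisfies
\begin{gather}
\partial_t^2\psi+\partial_x^4\psi=g,\qquad 0<x<1,\quad 0<t<T,\label{eq}\\
\psi(0,t)=\partial_x\psi(1,t)=\partial_x^2\psi(0,t)
=\partial_x^3\psi(1,t)=0,\label{bc}\\
\psi(\cdot,0)=y^0,\qquad \partial_t\psi(\cdot,0)=y^1.\label{ic}
\end{gather}
The force $g$ is a \emph{null control} if
$\psi(\cdot,T)=\partial_t\psi(\cdot,T)=0$. A \emph{free solution} is a
solution of \eqref{eq}--\eqref{bc} with $g=0$. We fix a point
$\xi\in(0,1)$ which is \emph{strategic}, meaning that
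\begin{equation}\label{H}
\sin\Big(\frac{2m+1}{2}\pi\xi\Big)\ne0\qquad\text{for all integers }m\ge0.
\end{equation}
For $\frac1n<1-\xi$, let $\chi_n$ be the indicator function of
$(\xi,\xi+\frac1n)$. The Hilbert uniqueness method (HUM) of Lions
\cite{Li} selects the null control of the form $n\chi_n\phi_n$, with
$\phi_n$ a free solution. Let $\psi_n$ be the resulting displacement.

Internal control of plates was treated by Haraux \cite{Ha} and Jaffard
\cite{Ja}, and pointwise control by Haraux and Jaffard \cite{HJ}. Fabre and
Puel \cite{FP} passed from internal to pointwise control for the
one-dimensional wave equation. Abdelli and Ben Aissa \cite{AB} adapted
their method to \eqref{eq}--\eqref{ic}. The main theorem of
\cite[Section~6]{AB} assumes $T\ge2$, \eqref{H} and $(y^0,y^1)\in F'$,
where $F'$ is the space recalled in Section~\ref{s4}. It asserts that
\[
\phi_n(\xi,\cdot)+\frac1{2n}\partial_x\phi_n(\xi,\cdot)
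\]
tends weakly* in $H^{-1}(0,T)$ to some $v\in L^2(0,T)$, that
$v(t)\delta_\xi$ is a null control, and that $\psi_n$ tends weakly* in
$L^\infty(0,T;V)$ to the corresponding solution. Here $V$ is the space of
displacements of finite energy. We know of no other earlier proof of this
theorem. For the heat equation, Letrouit \cite[Theorem~3]{Le} rescales the
controls to a fixed interval and, assuming a uniform bound, obtains a
pointwise control from a weakly convergent subsequence.

Our aim is a simpler proof of the theorem of \cite{AB}. We rescale as in
\cite{Le}, and then normalize each eigenfunction on the control interval.
The internal problem with $h=\frac1n$ and the pointwise problem with $h=0$
become one equation
\[
G_hc^h=d^h\quad\text{in }\ell^2,\qquad\text{where } G_h\ge\tfrac4\pi I .
\]
Both $G_h$ and $d^h$ converge as $h\to0$, by dominated convergence, and
hence so does $c^h$. Every assertion of the theorem follows from this one
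limit.

This removes from the argument of \cite{AB} the extraction of subsequences
and the passage to the limit in the transposition identity. It also
removes the auxiliary problems and the Taylor remainder estimate used
there to show that $v\in L^2(0,T)$. We keep the inverse inequality on
which that argument rests, but a triangle inequality replaces its proof by
cases. The resulting proof is self-contained and gives convergence in norm.

The general tools are not new. The reduction to moments is classical
\cite{Ru}, as is the formula for the HUM control in terms of a Gram
operator. Strong convergence of control maps and their adjoints is used
for another limit problem by Seelmann and Veseli\'c \cite[Section~4]{SV}.

Section~\ref{s2} introduces the rescaling and solves
\eqref{eq}--\eqref{ic}. Section~\ref{s3} constructs the controls, and
Section~\ref{s4} contains the inverse inequality. The controls are shown
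to converge in Section~\ref{s5}. The theorem is stated and proved in
Section~\ref{s6}.

\section{Estimates and regularity near a point}\label{s2}

Throughout, \eqref{H} holds and $T\ge\tau:=4/\pi$. Since $\tau<2$, this
covers $T\ge2$. Functions are complex valued; for real data the controls
below are real, by their uniqueness. Let
\[
V=\{u\in H^2(0,1):u(0)=u'(1)=0\},\qquad \|u\|_V=\|u''\|_{L^2(0,1)},
\]
and let $V'$ be its dual with pivot space $L^2=L^2(0,1)$. For $k\in\Z$ put
\[
\mu_k=\frac{\pi}{2}|2k+1|,\qquad
\omega_k=\operatorname{sgn}(2k+1)\,\mu_k^2,\qquad
e_k(x)=\sqrt2\sin(\mu_kx).
\]
The $e_k$ with $k\ge0$ are an orthonormal basis of eigenfunctions of
$-\partial_x^2$ with domain $V$. Moreover $e_{-1-k}=e_k$ and
$\omega_{-1-k}=-\omega_k$. Hence the coordinates
\begin{equation}\label{coord}
\zeta_k=(y^1,e_k)+i\omega_k(y^0,e_k),\qquad k\in\Z,
\end{equation}
identify $V\times L^2$ with $\ell^2=\ell^2(\Z)$, and
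$\|\zeta\|^2=2\|y^0\|_V^2+2\|y^1\|_{L^2}^2$.

Solutions are understood in the usual weak sense:
$(\psi,e_k)''+\omega_k^2(\psi,e_k)=\langle g,e_k\rangle$ for every $k$.
The coordinates $z_k(t)$ of $(\psi,\partial_t\psi)$ thus satisfy
$z_k'=i\omega_kz_k+\langle g,e_k\rangle$, so that
\eqref{eq}--\eqref{ic} amounts to
\begin{equation}\label{duh}
z_k(t)=e^{i\omega_kt}\Big(\zeta_k+\int_0^te^{-i\omega_kr}
\langle g(r),e_k\rangle\,dr\Big).
\end{equation}

The $\omega_k$ are distinct odd multiples of $\pi^2/4$, so their
differences are multiples of $\pi^2/2=2\pi/\tau$. The functions
$e^{i\omega_kt}$ are therefore orthogonal on every interval of length
$\tau$. The interval $[0,T]$ contains one such interval and is covered by
at most $2T/\tau$ of them. It follows that
\begin{equation}\label{pars}
\tau\sum_k|a_k|^2\le\int_0^T\Big|\sum_ka_ke^{i\omega_kt}\Big|^2dt
\le2T\sum_k|a_k|^2,\qquad a\in\ell^2.
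\end{equation}
The dual form of the upper bound is
\begin{equation}\label{bes}
\sum_k\Big|\int_0^Tf(t)e^{-i\omega_kt}dt\Big|^2\le2T\|f\|_{L^2(0,T)}^2 .
\end{equation}

From now on $h$ is either $\frac1n$ or $0$. Let
$H=L^2((0,1)\times(0,T))$, with variables $(s,t)$. To $w\in H$ we
associate the force
\[
B_hw=\frac1h\,\chi_n(x)\,w\Big(\frac{x-\xi}h,t\Big)\quad(h>0),\qquad
B_0w=\Big(\int_0^1w(s,t)\,ds\Big)\delta_\xi .
\]
In both cases
$\langle B_hw(t),e_k\rangle=\int_0^1w(s,t)\,e_k(\xi+hs)\,ds$. Set
\[
\rho_k(h)=\Big(\int_0^1e_k(\xi+hs)^2ds\Big)^{1/2},\qquad
p_k^h(s)=\frac{e_k(\xi+hs)}{\rho_k(h)} .
\]
We have $0<\rho_k(h)\le\sqrt2$, positivity at $h=0$ being \eqref{H}. Each
$p_k^h$ is a unit vector of $L^2$. For fixed $k$, as $h\to0$,
\begin{equation}\label{term}
\rho_k(h)\to\rho_k(0)=|e_k(\xi)|,\qquad
p_k^h\to p_k^0=\operatorname{sgn}e_k(\xi)\quad\text{in }L^2 .
\end{equation}
Finally, define $S_h:\ell^2\to H$ and $R_h:\ell^2\to\ell^2$ by
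\[
S_hc=\sum_kc_k\,p_k^h(s)\,e^{i\omega_kt},\qquad (R_hc)_k=\rho_k(h)\,c_k .
\]

\begin{proposition}\label{pS}
\begin{enumerate}
\item For $c\in\ell^2$, we have $\tau\|c\|^2\le\|S_hc\|_H^2\le2T\|c\|^2$.
\item As $h\to0$, $S_h\to S_0$ and $S_h^*\to S_0^*$ strongly.
\item For $(y^0,y^1)\in V\times L^2$ and $g=B_hw$ with $w\in H$, problem
\eqref{eq}--\eqref{ic} has a unique solution. It belongs to
$C([0,T];V)\cap C^1([0,T];L^2)$, and
\begin{equation}\label{state}
z_k(t)=e^{i\omega_kt}\big(\zeta+R_hS_h^*(\one_{(0,t)}w)\big)_k ,
\end{equation}
where $\one_{(0,t)}$ is a cutoff in time.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Apply \eqref{pars} with $a_k=c_kp_k^h(s)$ and integrate in $s$.

2. Put $\widehat w_k(s)=\int_0^Tw(s,t)e^{-i\omega_kt}dt$. Then
$(S_h^*w)_k=\int_0^1\widehat w_k\,p_k^h\,ds$, and
$\sum_k\|\widehat w_k\|_{L^2}^2<\infty$ by \eqref{bes}. By \eqref{pars} and
the Cauchy--Schwarz inequality, respectively,
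\begin{align*}
\|(S_h-S_0)c\|_H^2&\le2T\sum_k|c_k|^2\,\|p_k^h-p_k^0\|_{L^2}^2,\\
\|(S_h^*-S_0^*)w\|^2&\le\sum_k\|\widehat w_k\|_{L^2}^2\,
\|p_k^h-p_k^0\|_{L^2}^2 .
\end{align*}
Both sums tend to $0$ by \eqref{term} and dominated convergence, since
$\|p_k^h-p_k^0\|_{L^2}\le2$.

3. With this expression for $S_h^*$, formula \eqref{duh} becomes
\eqref{state}. The map $t\mapsto\one_{(0,t)}w$ is continuous into $H$, so
$z\in C([0,T];\ell^2)$.
\end{proof}

\section{Internal exact controllability}\label{s3}

The free solutions with initial data $(\phi^0,\phi^1)\in L^2\times V'$ are
exactly the series
\begin{equation}\label{free}
\phi(x,t)=\sum_ka_k\,e_k(x)\,e^{i\omega_kt},\qquad a\in\ell^2 .
\end{equation}
Indeed, for $k\ge0$ the coefficients of $\phi^0$ and $\phi^1$ on $e_k$ are
$a_k+a_{-1-k}$ and $i\omega_k(a_k-a_{-1-k})$. Differentiation gives
\begin{equation}\label{der}
\partial_x\phi(x,t)=\partial_t\sum_ka_k\,\frac{e_k'(x)}{i\omega_k}\,
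e^{i\omega_kt},\qquad\text{with }\
\Big|\frac{e_k'(x)}{\omega_k}\Big|\le\frac{\sqrt2}{\mu_k}\le1 .
\end{equation}
By \eqref{pars}, the sums in \eqref{free} and \eqref{der} converge in
$L^2(0,T)$, uniformly in $x$. The traces $\phi(\xi,\cdot)\in L^2(0,T)$ and
$\partial_x\phi(\xi,\cdot)\in H^{-1}(0,T)$ are therefore well defined and
can be computed term by term.

The integral in the next lemma is also computed in
\cite[Sections~3 and~4]{AB}. What matters here is that the lower bound
retains its dependence on $k$.

\begin{lemma}\label{lrho}
For $h>0$ and $k\in\Z$, we have $\min(\mu_kh,2)\le\sqrt8\,\rho_k(h)$. In
particular, $h\le3\rho_k(h)$.
\end{lemma}

\begin{proof}
With $\theta=\mu_kh$,
\[
\rho_k(h)^2=1-\frac{\sin\theta}{\theta}\cos(2\mu_k\xi+\theta)
\ge1-\frac{|\sin\theta|}{\theta}.
\]
The right side is at least $\frac12$ if $\theta\ge2$, and at least
$\frac{\theta^2}6-\frac{\theta^4}{120}\ge\frac{\theta^2}8$ if
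$\theta\le2$. The last assertion holds because $\mu_k>1$ and $h<1$.
\end{proof}

Given $(y^0,y^1)\in V\times L^2$ with coordinates \eqref{coord}, put
\[
d_k^h=-\frac{\zeta_k}{\rho_k(h)},\qquad G_h=S_h^*S_h .
\]
By Proposition~\ref{pS}, $G_h\ge\tau I$, so $G_h$ is invertible. By
Lemma~\ref{lrho}, $d^h\in\ell^2$ whenever $h>0$.

\begin{proposition}\label{pHUM}
Suppose that $d^h\in\ell^2$, and set $c^h=G_h^{-1}d^h$ and $w_h=S_hc^h$.
\begin{enumerate}
\item Among the $w\in H$ for which $B_hw$ is a null control, $w_h$ is the
unique one of minimal norm.
\item If $h=\frac1n$, there is exactly one free solution $\phi_n$ with data
in $L^2\times V'$ for which $n\chi_n\phi_n$ is a null control. It is given by
\begin{equation}\label{phin}
\phi_n(x,t)=\sum_k\frac{c_k^h}{\rho_k(h)}\,e_k(x)\,e^{i\omega_kt}.
\end{equation}
Thus $\phi_n(\xi+hs,t)=w_h(s,t)$ and $n\chi_n\phi_n=B_hw_h$.
\end{enumerate}
\end{proposition}

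\begin{proof}
1. By \eqref{state}, $B_hw$ is a null control if and only if $S_h^*w=d^h$.
The function $w_h$ solves this equation and is orthogonal to $\ker S_h^*$.

2. Since $h/3\le\rho_k(h)\le\sqrt2$, the substitution $c=R_ha$ is a
bijection of $\ell^2$. For $\phi$ as in \eqref{free} we have
$n\chi_n\phi=B_hS_hc$. This is a null control if and only if $G_hc=d^h$.
\end{proof}

\section{The inverse inequality}\label{s4}

As in \cite{AB}, let $F$ be the completion of the space of data
$(\phi^0,\phi^1)$ for the norm $\|\phi(\xi,\cdot)\|_{L^2(0,T)}$, and let
$F'$ be its dual. By \eqref{pars}, this norm is equivalent to
$(\sum_k|a_k|^2e_k(\xi)^2)^{1/2}$. The HUM pairing is
$(y^1,\phi^0)-(y^0,\phi^1)=\sum_k\zeta_k\overline{a_k}$. Hence
$F'\subset V\times L^2$, and
\begin{equation}\label{Fp}
(y^0,y^1)\in F'\iff d^0\in\ell^2\iff
\sum_{m\ge0}\frac{\mu_m^4|(y^0,e_m)|^2+|(y^1,e_m)|^2}
{\sin^2(\mu_m\xi)}<\infty .
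\end{equation}

\begin{remark}
No larger class of data is possible. If $v(t)\delta_\xi$ is a null control
with $v\in L^2(0,T)$, then \eqref{duh} gives
$\zeta_k=-e_k(\xi)\int_0^Tv(t)e^{-i\omega_kt}dt$, and the series in
\eqref{Fp} converges by \eqref{bes}. The series printed for $F'$ in
\cite[Section~4]{AB} lacks the factor $\mu_m^4$. We treat this as a
misprint: that series does not describe the dual of $F$, and it admits
data with $y^0\notin V$, which have no such null control.
\end{remark}

The following lemma is the inverse inequality of \cite[Section~4]{AB} for
a single mode. We assume no uniform lower bound on $|e_k(\xi)|$; there is
none when $\xi$ is irrational.

\begin{lemma}\label{linv}
For $h>0$ and $k\in\Z$, we have $|e_k(\xi)|\le5\rho_k(h)$.
\end{lemma}

\begin{proof}
For $0\le s\le1$, Lemma~\ref{lrho} gives
\[
|e_k(\xi)-e_k(\xi+hs)|\le\sqrt2\,\min(\mu_kh,2)\le4\rho_k(h).
\]
By the triangle inequality in $L^2(0,1)$,
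$|e_k(\xi)|\le\rho_k(h)+4\rho_k(h)$.
\end{proof}

\section{Convergence of the controls}\label{s5}

We use a standard consequence of the triangle inequality. If uniformly
bounded operators $A_h$ converge strongly to $A_0$, then they converge
uniformly on compact sets, and $A_hx_h\to A_0x_0$ whenever $x_h\to x_0$. By
dominated convergence, this applies to diagonal operators on $\ell^2$ whose
entries are uniformly bounded and converge one by one.

\begin{proposition}\label{pconv}
If $(y^0,y^1)\in F'$, then $c^h\to c^0$ in $\ell^2$ and $w_h\to w_0$ in
$H$ as $h\to0$.
\end{proposition}

\begin{proof}
We have $d_k^h\to d_k^0$ by \eqref{term}, and $|d_k^h|\le5|d_k^0|$ by
Lemma~\ref{linv}. Since $d^0\in\ell^2$, it follows that $d^h\to d^0$ in
$\ell^2$. By Proposition~\ref{pS}, $G_h\to G_0$ strongly. Therefore
\[
\tau\|c^h-c^0\|\le\|G_h(c^h-c^0)\|=\|d^h-G_hc^0\|
\longrightarrow\|d^0-G_0c^0\|=0 ,
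\]
and so $w_h=S_hc^h\to S_0c^0=w_0$.
\end{proof}

\section{The controllability limit as $n\to\infty$}\label{s6}

\begin{theorem}\label{main}
Let $T\ge4/\pi$, let $\xi\in(0,1)$ satisfy \eqref{H}, and let
$(y^0,y^1)\in F'$. Then there is a unique $v\in L^2(0,T)$ of minimal norm
such that $v(t)\delta_\xi$ is a null control. Let $\psi$ solve
\eqref{eq}--\eqref{ic} with $g=v(t)\delta_\xi$, and let $\psi_n$ solve it
with the HUM control $g=n\chi_n\phi_n$. As $n\to\infty$,
\begin{align}
\psi_n&\to\psi&&\text{in }C([0,T];V)\cap C^1([0,T];L^2),\label{c1}\\
\phi_n(\xi,\cdot)&\to v&&\text{in }L^2(0,T),\label{c2}\\
\tfrac1n\,\partial_x\phi_n(\xi,\cdot)&\to0&&\text{in }H^{-1}(0,T).\label{c3}
\end{align}
In particular, $\psi_n\to\psi$ in $L^\infty(0,T;V)$ and
$\phi_n(\xi,\cdot)+\frac1{2n}\partial_x\phi_n(\xi,\cdot)\to v$ in
$H^{-1}(0,T)$, both in norm and hence weakly*.
\end{theorem}

\begin{proof}
The functions $p_k^0$ are constant, so $w_0$ does not depend on $s$:
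\[
w_0(s,t)=v(t):=\sum_kp_k^0\,c_k^0\,e^{i\omega_kt},\qquad v\in L^2(0,T).
\]
By Proposition~\ref{pHUM}, $B_0w_0=v(t)\delta_\xi$ is a null control. Since
$w_0$ is the unique minimizer in $H$, it is also the unique minimizer among
functions of $t$ alone.

Let $h=\frac1n$ and $A_h=R_hS_h^*$. Then $\|A_h\|\le2\sqrt T$, and
$A_h\to A_0$ strongly by \eqref{term} and Proposition~\ref{pS}. By
\eqref{state}, the $\ell^2$ distance at time $t$ between the coordinates of
$(\psi_n,\partial_t\psi_n)$ and those of $(\psi,\partial_t\psi)$ is at most
\[
2\sqrt T\,\|w_h-w_0\|_H+\big\|(A_h-A_0)(\one_{(0,t)}w_0)\big\| .
\]
The first term tends to $0$ by Proposition~\ref{pconv}. The second tends to
$0$ uniformly in $t$, because $\{\one_{(0,t)}w_0:0\le t\le T\}$ is a
continuous image of $[0,T]$ and so is compact in $H$. This proves
\eqref{c1}.

Finally, \eqref{phin} and \eqref{der} give
\[
\phi_n(\xi,t)=\sum_k\frac{e_k(\xi)}{\rho_k(h)}\,c_k^h\,e^{i\omega_kt},\qquad
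h\,\partial_x\phi_n(\xi,t)=\partial_t\sum_k
\frac{h\,e_k'(\xi)}{i\omega_k\,\rho_k(h)}\,c_k^h\,e^{i\omega_kt}.
\]
The first fraction is bounded by $5$ (Lemma~\ref{linv}) and tends to
$p_k^0$ for each $k$. The second is bounded by $3$ (Lemma~\ref{lrho} and
\eqref{der}) and tends to $0$ for each $k$. Since $c^h\to c^0$ in $\ell^2$,
the two sequences of coefficients tend in $\ell^2$ to $(p_k^0c_k^0)_k$ and
to $0$. By \eqref{pars}, the two sums tend in $L^2(0,T)$ to $v$ and to $0$.
As $\partial_t$ is bounded from $L^2(0,T)$ to $H^{-1}(0,T)$, we obtain
\eqref{c2} and \eqref{c3}.
\end{proof}

\begin{remark}
The assumption $T\ge4/\pi$ served only to obtain \eqref{pars} from
orthogonality. A known extension of Ingham's inequality (see \cite{Ha,KL})
reads as follows. If $(\omega_k)_{k\in\Z}$ is a strictly increasing real
sequence and $\omega_{k+1}-\omega_k\to\infty$ as $|k|\to\infty$, then for
every $T>0$ the inequalities \eqref{pars} hold with some positive constants
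in place of $\tau$ and $2T$. Our frequencies satisfy these hypotheses. With
this citation, the same proof gives Theorem~\ref{main} for every $T>0$.
\end{remark}

\end{document}
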